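\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ED}{\mathcal{ED}}
\newcommand{\LSM}{\mathcal{LSM}}
\newcommand{\IMopt}{\mathcal{IM}_{opt}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\po}{\mathrm{PO}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\mpcsp}{\mathrm{MAX\mbox{-}PROD\mbox{-}CSP}^{*}_{q}}

\begin{document}

\begin{center}
{\Large\bf Signs, Congruences, and Maximum-Product\\[2mm]
Boolean Constraint Satisfaction Problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract.}
Yamakami classified the problems of maximizing a product of nonnegative Boolean constraints when unary constraints are free. We extend the classification to weights of either sign and, more generally, to complex weights whose phases are $q$th roots of unity. For signed weights, and for every prime power $q$, each problem either belongs to PO or is NP-hard to approximate within an exponential factor. The same dichotomy holds for every $q$ when the phases are linear. In the remaining case the hardness criterion is unchanged, and the problems on its easy side are solved exactly in quasi-polynomial time. The main ingredient is a theorem on submodular functions: they can be minimized in polynomial time subject to a linear congruence with \emph{any} fixed modulus. This answers a question of N\"agele, Sudakov, and Zenklusen, who treated prime powers.

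\medskip
\noindent{\bf keywords:} optimization problem, constraint satisfaction problem, multiplicative measure, PO, submodular function, congruence constraint
\end{quote}

\section{Multiplicative Measures with Signs and Phases}\label{sec:intro}

The classification of Boolean optimization problems by their constraints began with the work of Creignou \cite{Cre95} and of Khanna, Sudan, Trevisan, and Williamson \cite{KSTW01}, where the values of the constraints are added. Yamakami \cite{Yam11} multiplied them instead. For nonnegative weights and free unary constraints, his main theorem names three categories. A constraint set inside the class $\ED$ gives a problem in $\po$. Any other set inside a class $\IMopt$ gives a problem lying between MAX-PROD-BIS and MAX-PROD-FLOW. All remaining sets are said to be as hard as MAX-PROD-IS.

For nonnegative weights, a sharper picture comes from the theory of valued constraints. Taking logarithms turns the product into a sum, so the boundary of tractability can be read off from the theorem of Cohen, Cooper, Jeavons, and Krokhin \cite{CCJK06}. Later work covers larger domains \cite{KZ13,KKR17}. With free Boolean unary constraints, the two tractable classes are $\ED$ and the class $\LSM$ of log-supermodular constraints. The intermediate category of \cite{Yam11} therefore lies in $\po$, and so does a part of the third category (see Section~\ref{sec:constraints}). We claim no novelty for this correction.

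Logarithms do not dispose of signs. If weights may be negative, a useful assignment must produce an even number of negative factors. This is one global condition on all constraints, and the classifications above do not allow for it. Complex phases lead in the same way to a global congruence with a larger modulus. These are the problems that we classify.

Fix an integer $q\ge1$ and let $\zeta=e^{2\pi\sqrt{-1}/q}$. A \emph{$q$-phased constraint} is a function on $\{0,1\}^k$ whose values are nonnegative rational multiples of powers of $\zeta$. Thus $q=1$ gives nonnegative weights and $q=2$ gives weights of either sign. We use rational absolute values so that exact computation is meaningful. For a set $\FF$ of such constraints, the problem is as follows.

\medskip
$\mpcsp(\FF)$:
\begin{itemize}\setlength{\itemsep}{0pt}
\item {\sc Instance:} a list $H$ of constraints applied to Boolean variables $x_1,\dots,x_n$. Each is a member of $\FF$ or a unary $q$-phased constraint, given by its table. Repetition is allowed.
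\item {\sc Solution:} an assignment $\sigma\in\{0,1\}^n$.
\item {\sc Measure:} $\max\{0,\mathrm{Re}\,H(\sigma)\}$, where $H(\sigma)$ is the product of the values of all constraints in $H$.
\end{itemize}

Write $|\FF|=\{\,|f| : f\in\FF\}$, and let $|H|$ be the number of constraints in $H$. We say that $f$ has \emph{linear phase} if $f(x)=|f(x)|\,\zeta^{c_0+c_1x_1+\dots+c_kx_k}$ for some integers $c_i$. All unary constraints and all nonnegative constraints have linear phase.

\begin{theorem}\label{main}
Let $q\ge1$ and let $\FF$ be any set of $q$-phased constraints of bounded arity.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item If $|\FF|\subseteq\ED$, then $\mpcsp(\FF)$ is in $\po$.
\item Let $|\FF|\subseteq\LSM$. Then $\mpcsp(\FF)$ is in $\po$ if $q$ is $1$ or a prime power. It is in $\po$ for every $q$ if all members of $\FF$ have linear phase. In all cases it can be solved exactly in time $n^{O(\log n)}$ times a polynomial in the input size.
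\item If $|\FF|\nsubseteq\ED$ and $|\FF|\nsubseteq\LSM$, then for some $\delta>0$ it is NP-hard to approximate $\mpcsp(\FF)$ within a factor $2^{\delta|H|}$.
\end{enumerate}
\end{theorem}

In particular, we obtain a complete dichotomy for signed weights. We also obtain one for nonnegative constraint sets with free $q$-phased unary constraints, for every $q$. Part (2) rests on the next theorem, whose terms are defined in Section~\ref{sec:basic}.

\begin{theorem}\label{sfm}
Fix a finite abelian group $G$ and an integer $k\ge1$. Let $\varphi$ be a submodular function on a ring family $\LL$ over $n\ge2$ elements, let $P$ be a $G$-valued polynomial of degree at most $k$, and let $r\in G$. Then the problem
\[
\min\{\varphi(S): S\in\LL,\ P(S)=r\}
\]
can be solved deterministically by $n^{O(d)}$ ordinary submodular minimizations. Here $d$ is a constant if $k=1$ or if $|G|$ is a prime power, and $d=O(\log n)$ in general.
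\end{theorem}

For example, a minimum $s$--$t$ cut whose source side has a prescribed size modulo $6$ can be found in polynomial time.

Constraints of this kind have a long history. Padberg and Rao \cite{PR82} treated odd cuts. Gr\"otschel, Lov\'asz, and Schrijver \cite{GLS88} and Goemans and Ramakrishnan \cite{GR95} treated submodular functions under a parity condition or with one \emph{forbidden} residue. The closest work is that of N\"agele, Sudakov, and Zenklusen \cite{NSZ19}, who handled \emph{prescribed} residues modulo a prime power and asked about other moduli. Our algorithm is their partial enumeration, and our prime-power case is a routine extension of their argument to polynomials. For arbitrary moduli, algorithms were known for undirected cuts without terminals \cite{NZ20} and for the feasibility problem on ring families \cite{NNSZ23}. To the best of our knowledge, Theorem~\ref{sfm} is new whenever $|G|$ has two distinct prime factors.

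The analysis in \cite{NSZ19} uses only that certain minimizers are closed under intersection. Gopi \cite{Gop18} showed that this cannot suffice beyond prime powers, by means of the polynomials of Barrington, Beigel, and Rudich \cite{BBR94}; see also \cite{BGG19}. We use more of submodularity. We build a sunflower of sets of nearly equal value, in which every petal alone can correct the congruence. Discarding all petals but the cheapest then saves enough to pay for the correction.

\section{Definitions and Basic Tools}\label{sec:basic}

We write $[t]=\{1,\dots,t\}$ and identify an assignment with the set of variables to which it gives the value $1$.

\subsection{Classes of Constraints}\label{sec:constraints}

A binary constraint is written as $(f(00),f(01),f(10),f(11))$. Let $EQ=(1,0,0,1)$ and $XOR=(0,1,1,0)$. We need two classes of nonnegative constraints.
\begin{enumerate}\setlength{\itemsep}{0pt}
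\item $\ED$ consists of the products of unary constraints, $EQ$, and $XOR$.
\item $\LSM$ consists of all $f$ with $f(x\wedge y)f(x\vee y)\ge f(x)f(y)$ for all $x,y$.
\end{enumerate}
The class $\mathcal{AF}$ of \cite{Yam11} is contained in $\ED$. The class $\IMopt$ is generated by unary constraints and the constraints $(1,1,\lambda,1)$ with $0\le\lambda<1$, so it is contained in $\LSM$. The constraint $2^{xyz}$ belongs to $\LSM$ but is not a product of binary constraints. It is thus a tractable member of the third category of \cite{Yam11}.

Following the T$_{\max}$-constructibility of \cite{Yam11}, we call a constraint \emph{constructible} from a set of nonnegative constraints if it is a product of members of the set and nonnegative unary constraints, maximized over some auxiliary variables. Pinning and identifying variables are special cases. Substituting such a definition into a nonnegative instance, with fresh auxiliary variables, preserves the optimum.

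\subsection{Polynomials and Congruences}

Let $N$ be a finite set. A \emph{polynomial of degree at most $k$} with values in an abelian group is a map
\[
Q(S)=\sum_{U\subseteq S,\ |U|\le k}c_U\qquad(S\subseteq N).
\]
The map $S\mapsto Q(N\setminus S)$ again has degree at most $k$. So do $J\mapsto Q(S\cup\bigcup_{i\in J}C_i)$ and $J\mapsto Q(S\setminus\bigcup_{i\in J}C_i)$ whenever the sets $C_i$ are pairwise disjoint. For pairwise disjoint $C_1,\dots,C_k$, put
\[
Q[C_1,\dots,C_k]=\sum_{i_1\in C_1,\dots,i_k\in C_k}c_{\{i_1,\dots,i_k\}}.
\]
This quantity is additive in each argument. If $S$ is disjoint from all the $C_i$, inclusion--exclusion gives
\begin{equation}\label{eq:box}
Q[C_1,\dots,C_k]=\sum_{J\subseteq[k]}(-1)^{k-|J|}\,Q\Bigl(S\cup\bigcup_{i\in J}C_i\Bigr).
\end{equation}

From now on $G,k,P,r$ are as in Theorem~\ref{sfm}. A set $S$ is \emph{admissible} if $P(S)=r$.

Given a preorder $\preceq$ on $N$, a \emph{class} is an equivalence class of the relation ``$i\preceq j$ and $j\preceq i$''. We write $\dn I=\{j: j\preceq i\text{ for some }i\in I\}$, and we call $Y$ a \emph{down-set} if $\dn Y=Y$. For $k=1$ the next lemma is a familiar zero-sum argument; compare \cite{NNSZ23}.

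\begin{lemma}\label{few}
There is a constant $m=m(G,k)\ge2$ with the following property. Let $Z\subseteq Y$ be down-sets of a preorder on $N$, and let $F\subseteq N$ be such that $F\cap Y$ is admissible. Then $F\cap(Z\cup\dn I)$ is admissible for some $I\subseteq Y$ with $|I|\le m$.
\end{lemma}

\begin{proof}
Let $t=|G|\cdot k!$. By Ramsey's theorem we can choose $m$ so that every $G$-valued polynomial $Q$ of degree at most $k$ in more than $m$ variables has a set $J$ of $t$ variables on which $c_U$ depends only on $|U|$. Since $|G|$ divides $\binom tl=\frac tl\binom{t-1}{l-1}$ for $l\in[k]$, we have $Q(J)=Q(\emptyset)$.

Take an inclusion-minimal down-set $Y'$ with $Z\subseteq Y'\subseteq Y$ and $F\cap Y'$ admissible. Consider its maximal classes outside $Z$. If there were more than $m$, we could delete some of them without changing $P(F\cap Y')$, contradicting minimality. Choose for $I$ one element from each of these classes. Then $Y'=Z\cup\dn I$.
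\end{proof}

The letter $m$ always denotes this constant. The following use of Lucas' theorem is standard \cite{BBR94,NSZ19}.

\begin{lemma}\label{lucas}
There are polynomials $Q_p$ with values in $\ZZ_p$, one for each prime $p$ dividing $|G|$, such that $S$ is admissible if and only if $Q_p(S)\ne0$ for all $p$. Their degrees are bounded in terms of $G$ and $k$.
\end{lemma}

\begin{proof}
Decompose $G$ into cyclic groups of prime-power order. Represent the component of $P-r$ in a factor $\ZZ_{p^e}$ by a polynomial $z$ with nonnegative integer coefficients. Then $z(S)$ counts the members of a list of monomials that lie in $S$, so $\binom{z(S)}{l}$ has degree at most $kl$. By Lucas' theorem,
\[
\prod_{0\le i<e}\Bigl(1-\binom{z(S)}{p^i}^{p-1}\Bigr)
\]
is congruent modulo $p$ to $1$ if $p^e$ divides $z(S)$, and to $0$ otherwise. Let $Q_p$ be the product of these expressions over the factors belonging to $p$.
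\end{proof}

Different primes can be served at the same time if each has many disjoint options.

\begin{lemma}\label{combine}
For every finite set $\Pi$ of primes and every $K\ge1$, there is a number $t$ with the following property. Let $Q_p$ $(p\in\Pi)$ be $\ZZ_p$-valued polynomials of degree at most $K$. Let $S$ be a set, and let $Y_{p,i}$ $(p\in\Pi,\ i\in[t])$ be pairwise disjoint, possibly empty sets with $Q_p(S\cup Y_{p,i})\ne0$. Then all the $Q_p$ are nonzero on the union of $S$ with some of the sets $Y_{p,i}$.
\end{lemma}

\begin{proof}
Let a Boolean variable $y_{p,i}$ indicate whether $Y_{p,i}$ is included, and call $i$ its \emph{row}. Regard the $Q_p$ as polynomials in these variables. Choose positive integers $t_p$ such that $t_p\equiv1\pmod{p^K}$ and $t_{p'}\equiv0\pmod{p^K}$ for $p'\ne p$.

Color each set of at most $K$ rows by the coefficients, in all the $Q_p$, of the monomials that use exactly those rows. Here the rows are renamed $1,2,\dots$ in increasing order, so the number of colors is bounded. For large $t$, Ramsey's theorem gives $\sum_pt_p$ rows on which the color of a set depends only on its size. Divide them into consecutive blocks $I_p$ with $|I_p|=t_p$.

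For each $p$, set $y_{p,i}=1$ in $u_p$ rows of $I_p$, and set all other variables to $0$. By homogeneity, $Q_p$ takes the value
\[
\sum_{l}b_p(l)\prod_{p'\in\Pi}\binom{u_{p'}}{l_{p'}},
\]
where $l$ ranges over the nonnegative integer vectors of sum at most $K$ and $b_p(l)$ does not depend on $u$. Since $K<p^K$, Lucas' theorem shows that this value depends only on the residues of the $u_{p'}$ modulo $p^K$. Take $u_{p'}=t_{p'}$ for all $p'$. Then $Q_p$ has the same value as when $u_p=1$ and all other entries of $u$ vanish. That value is $Q_p(S\cup Y_{p,i})\ne0$, with $i\in I_p$.
\end{proof}

\subsection{Submodular Functions}

A \emph{ring family} is a nonempty family $\LL$ of sets closed under union and intersection. As input, it is described by its smallest member, its largest member, and the implications ``$i\in S\Rightarrow j\in S$'' that hold on it. A real function $\varphi$ on $\LL$ is \emph{submodular} if
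\[
\varphi(S\cap S')+\varphi(S\cup S')\le\varphi(S)+\varphi(S').
\]
Its minimizers then form a ring family. Given a value oracle, the smallest minimizer can be found in strongly polynomial time \cite{GLS88,Sch00}.

In this subsection $\varphi$ is submodular and injective. For a subset $A$ of the largest member of $\LL$, let $\cl(A)$ be the member of least value among those containing $A$.

\begin{lemma}\label{closure}
For every $S\in\LL$ we have $\varphi(S\cap\cl(A))\le\varphi(S)$. If $A'\subseteq\cl(A)$, then $\cl(A')\subseteq\cl(A)$.
\end{lemma}

\begin{proof}
The first claim follows from submodularity and $\varphi(S\cup\cl(A))\ge\varphi(\cl(A))$. For the second, take $S=\cl(A')$ and use injectivity.
\end{proof}

The next lemma bounds the price of restoring admissibility.

\begin{lemma}\label{repair}
Let $S_0$ and $S_1$ be the smallest and largest members of $\LL$, and let $\mu\ge0$. Each of the following conditions implies that some admissible member has value at most $\min\varphi+m\mu$.
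\begin{enumerate}\setlength{\itemsep}{0pt}
\item $S_0$ minimizes $\varphi$, $S_1$ is admissible, and every $i\in S_1\setminus S_0$ belongs to a member of value at most $\varphi(S_0)+\mu$.
\item $S_1$ minimizes $\varphi$, $S_0$ is admissible, and every $i\in S_1\setminus S_0$ is avoided by a member of value at most $\varphi(S_1)+\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume (1). By Lemma~\ref{closure}, the relation $j\in\cl(\{i\})$ defines a preorder $j\preceq i$ on $S_1$, and $S_0$ is a down-set. Lemma~\ref{few} gives an admissible set $S_0\cup\bigcup_{i\in I}\cl(\{i\})$ with $|I|\le m$. The function $\varphi-\varphi(S_0)$ is nonnegative and submodular, hence subadditive on unions. This gives the bound. Case (2) follows by complementing all sets.
\end{proof}

\section{Proof of the Main Theorem}

We first derive Theorem~\ref{main} from Theorem~\ref{sfm}. We then reduce Theorem~\ref{sfm} to a key proposition, whose proof comes last.

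\subsection{First Step: From Products to Congruences}

\begin{proof}[Proof of Theorem~\ref{main}(1) and (2)]
Let $k\ge1$ bound the arities. The phase of each constraint is a function from $\{0,1\}^{k'}$ to $\ZZ_q$ with $k'\le k$, defined arbitrarily where the constraint vanishes. Every such function is a polynomial of degree at most $k$. Hence we can compute a $\ZZ_q$-valued polynomial $P$ of degree at most $k$ with
\[
H(S)=|H(S)|\,\zeta^{P(S)}.
\]
If all phases are linear, we can take $P$ of degree at most $1$. It suffices to maximize $|H(S)|$ subject to $H(S)\ne0$ and $P(S)=r$, separately for each $r\in\ZZ_q$. The resulting measures are compared exactly in the fixed field $\mathbb{Q}(\zeta)$. If none is positive, every assignment is optimal.

(1) The condition $H(S)\ne0$ is a system of constants, equalities, and disequalities. If it is consistent, its solutions are parametrized by independent Boolean variables. In these variables, $|H(S)|$ is a product of positive unary factors, and $P$ still has degree at most $k$. Negate variables so that $0$ is a best value of every factor. By Lemma~\ref{few} for the trivial preorder, every admissible set contains an admissible set of size at most $m$, which is at least as good. We enumerate the sets of size at most $m$.

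(2) The support of a constraint in $\LSM$ is closed under $\wedge$ and $\vee$, so it is described by constants and implications. Thus $\LL=\{S:H(S)\ne0\}$ is empty or an explicitly given ring family, on which $\varphi(S)=-\log|H(S)|$ is submodular.

We replace $\varphi$ by a rational-valued function. The numbers $|H(S)|$ are rationals of polynomial bit length, so distinct values of $\varphi$ differ by at least a known $\eta>0$ of polynomial bit length. Compute $\varphi(S)$ deterministically to within $\epsilon=\eta/(4+2n^2)$, and add $2\epsilon|S|(n-|S|)$. For incomparable $S$ and $S'$, the added term contributes slack
\[
4\epsilon\,|S\setminus S'|\,|S'\setminus S|\ge4\epsilon
\]
to the submodular inequality, which absorbs the rounding errors. The new function is therefore submodular. It differs from $\varphi$ by less than $\eta/2$, so its admissible minimizers are admissible minimizers of $\varphi$. Now apply Theorem~\ref{sfm}.
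\end{proof}

Part (3) is essentially the known nonnegative case \cite{CCJK06,Yam11}. We include a short proof.

\begin{proof}[Proof of Theorem~\ref{main}(3)]
Repeating $f$ exactly $q$ times gives $|f|^q$, which lies in $\ED$ or in $\LSM$ precisely when $|f|$ does. So we may assume that all constraints are nonnegative. We shall construct a binary constraint $g$ with
\begin{equation}\label{eq:anti}
g(00)g(11)<g(01)g(10)\quad\text{and}\quad g(00)+g(11)>0.
\end{equation}

Take $f\in\FF\setminus\LSM$ and a violating pair $x,y$. Pin the positions where $x$ and $y$ agree. Identify the positions with $(x_i,y_i)=(0,1)$, and likewise those with $(x_i,y_i)=(1,0)$. The resulting constraint satisfies the first inequality of \eqref{eq:anti}. If it fails the second, then $XOR$ is constructible, and we can negate variables. It is then enough to construct a \emph{mixed} constraint, by which we mean a binary constraint with at least three nonzero values and $g(00)g(11)\ne g(01)g(10)$.

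Suppose that no mixed constraint is constructible. Then every constructible constraint of arity at most $2$ is in $\ED$. Let $f\notin\ED$ be constructible and of least arity. On its support, no variable is constant, and no two variables are always equal or always different. Otherwise $f$ would be the product of a member of $\ED$ and a constructible constraint of smaller arity. For each rational $\lambda>0$, the constraint
\[
g_\lambda(x)=\max\{f(x,0),\lambda f(x,1)\}
\]
is in $\ED$ by minimality. By the preceding observation, it is a product of positive unary constraints. In particular, $\rho(x)=f(x,1)/f(x,0)\in[0,\infty]$ is well defined.

Let $\tau>0$ be a number that is not a value of $\rho$. For $\lambda<\lambda'$ close to $1/\tau$, the function $\log(g_{\lambda'}/g_\lambda)$ is a positive multiple of the indicator of $\{\rho>\tau\}$. This indicator is thus an affine real function of the bits, hence a constant or a literal. The sets $\{\rho>\tau\}$ are nested, so $\rho$ depends on at most one variable. Consequently the constructible constraint $f/g_1$ depends on at most two variables and lies in $\ED$. This gives $f\in\ED$, a contradiction.

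We now have $g$ as in \eqref{eq:anti}. Exchanging the roles of $0$ and $1$ if necessary, assume $g(00)>0$. Unary scaling and repetition turn $g$ into $(1,1,1,\beta)$ with $\beta\le1/4$. Given a graph $(V,E)$, put this constraint on every edge and the unary constraint $(1,2)$ on every vertex. Deleting an endpoint of an edge inside the chosen set never decreases the product. The optimum is therefore $2^{\alpha}$, where $\alpha$ is the independence number. On graphs of a suitable bounded degree, it is NP-hard to estimate $\alpha$ within $\delta_0|V|$ for some $\delta_0>0$ \cite{PY91,ALMSS98}. For these graphs $|H|=O(|V|)$, and the claim follows.
\end{proof}

\subsection{Second Step: Small Certificates of Optimality}

Let $\varphi$ be an injective submodular function on a ring family $\LL$ with largest member $N$, where $|N|\le n$. We call $\LL$ \emph{tight} if $N$ is admissible and no admissible member has smaller value. Every ring subfamily containing $N$ is then tight as well.

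\begin{proposition}\label{certificate}
If $\LL$ is tight, then $\cl(A)=N$ for some set $A$ with $|A|\le d$, where $d$ is as in Theorem~\ref{sfm}.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{sfm}]
As in \cite{NSZ19}, consider all pairs of sets $A,B$ of size at most $d$. For each pair, compute the smallest minimizer of $\varphi$ on
\[
\LL_{A,B}=\{S\in\LL: A\subseteq S,\ S\cap B=\emptyset\},
\]
provided that this family is nonempty. Return the best admissible set found, or report that there is none.

For the analysis, number the elements and add $\epsilon\sum_{i\in S}2^i$ to $\varphi(S)$. For small $\epsilon>0$, this makes $\varphi$ injective and preserves all strict inequalities between values. The new minimizer on $\LL_{A,B}$ is exactly the set that the algorithm computes.

Let $S^*$ be the best admissible member. The family of members contained in $S^*$ is tight. Proposition~\ref{certificate} gives $A\subseteq S^*$ with $|A|\le d$ such that $S^*$ is best among the members between $A$ and $S^*$. After complementation, it also gives $B$ disjoint from $S^*$, with $|B|\le d$, such that $S^*$ is best among its supersets avoiding $B$. Every $S\in\LL_{A,B}$ then satisfies
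\[
\varphi(S)\ge\varphi(S\cap S^*)+\varphi(S\cup S^*)-\varphi(S^*)\ge\varphi(S^*).
\]
Hence the algorithm finds $S^*$.
\end{proof}

We prove Proposition~\ref{certificate} by simplifying the congruence in a bounded number of rounds. Each round is an application of the following key proposition.

\begin{proposition}\label{key}
Fix integers $s,t,K\ge1$. Let $\LL$ be tight. For $j\in[s]$, let $Q_j$ be a polynomial of degree at most $k_j\in[K]$ with values in an abelian group. Assume the following condition.
\begin{quote}
$(*)$ Let $S$ and $C_{j,u,v}$ $(j\in[s],\,u\in[t],\,v\in[k_j])$ be pairwise disjoint sets such that the union of $S$ with any collection of the $C_{j,u,v}$ lies in $\LL$. If $Q_j[C_{j,u,1},\dots,C_{j,u,k_j}]\ne0$ for all $j$ and $u$, then one of these unions is admissible.
\end{quote}
Then there are a set $D$, a ring family $\LL'\subseteq\LL$, and an index $j$ such that:
\begin{enumerate}\setlength{\itemsep}{0pt}
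\item $|D|=O(1)$ if $K=1$, and $|D|=O(\log n)$ in general, with constants depending only on $m,s,t,K$;
\item $\cl(D')\in\LL'$ whenever $D\subseteq D'\subseteq N$;
\item $Q_j$ agrees on $\LL'$ with a polynomial of degree less than $k_j$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{certificate}]
If every member of $\LL$ is admissible, then $A=\emptyset$ works. In particular, we may assume that $G$ is nontrivial.

\medskip
[Case: $|G|$ is a prime power] This is the argument of \cite{NSZ19}. Lemma~\ref{lucas} gives a single polynomial $Q$, of degree at most $K$, say. Let $F_1,\dots,F_u$ be the sets $\cl(A)$ with $|A|\le K$, and suppose that none is $N$. By Lemma~\ref{closure}, every intersection of one or more of them has value below $\varphi(N)$, so $Q$ vanishes on it. Each monomial of $Q$ lies in at least one $F_i$, and therefore
\[
\sum_{J\subseteq[u]}(-1)^{|J|}\,Q\Bigl(\bigcap_{i\in J}F_i\Bigr)=0.
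\]
The term for $J=\emptyset$ is $Q(N)\ne0$ and all other terms vanish, a contradiction.

\medskip
In the other two cases we iterate Proposition~\ref{key}. By its part (2), $\LL'$ contains $N$ and is tight. Moreover, if $A$ has closure $N$ in $\LL'$, then $A\cup D$ has closure $N$ in $\LL$. It thus suffices to reach, in a bounded number of rounds, a family in which all members are admissible.

\medskip
[Case: $k=1$] Let $G'$ be the subgroup generated by $\{P(S)-r:S\in\LL\}$. If it is trivial, we are done. Otherwise let $G_1,\dots,G_s$ be its maximal proper subgroups, and let $Q_j$ be $P$ modulo $G_j$. Put $K=1$ and $t=|G|$.

To check $(*)$, note that $r-P(S)$ lies in $G'$, as does $P[C]=P(S\cup C)-P(S)$ for each given set $C$. We select these sets one at a time, and let $\Sigma$ be the set of subset sums of their values $P[C]$, starting from $\Sigma=\{0\}$. If $\Sigma\ne G'$, then its stabilizer $\{g\in G':\Sigma+g=\Sigma\}$ lies in some $G_j$. Selecting a set with $P[C]\notin G_j$ then enlarges $\Sigma$. An unused such set exists, because there are $t$ of them and fewer than $|G'|$ selections have been made. We therefore reach $\Sigma=G'$, which proves $(*)$.

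The proposition makes some $Q_j$ constant on $\LL'$. Since $N\in\LL'$, the group $G'$ shrinks to a subgroup of $G_j$. There are at most $\log_2|G|$ rounds, each contributing $O(1)$ elements.

\medskip
[Case: general $k$] Take the polynomials $Q_p$ of Lemma~\ref{lucas}. In each round, replace $Q_p$ by a polynomial of least degree $k_p$ that agrees with it on the current family. If $k_p=0$, then $Q_p$ is the nonzero constant $Q_p(N)$, and we discard it. If none remains, we are done.

The remaining polynomials satisfy $(*)$ with $t$ taken from Lemma~\ref{combine}. Indeed, by \eqref{eq:box}, for each $p$ and $u$ some union $Y_{p,u}$ of the sets $C_{p,u,v}$ has $Q_p(S\cup Y_{p,u})\ne0$. Lemma~\ref{combine} then gives an admissible union. Each round lowers $\sum_pk_p$, so there are $O(1)$ rounds, each contributing $O(\log n)$ elements.
\end{proof}

\subsection{Third Step: The Key Proposition}

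\begin{proof}[Proof of Proposition~\ref{key}]
Define the constants
\[
L=m(m+1)+1,\qquad a=stKL,\qquad \Lambda=2L^3a^2.
\]
Let $h(A)=\varphi(N)-\varphi(\cl(A))$. This function is nonnegative and nonincreasing, and $h(A)=0$ means $\cl(A)=N$.

\medskip\noindent
\emph{(i) Finding a small scale.}
Suppose that $h(B)>0$. Apply Lemma~\ref{repair}(1) to the members containing $\cl(B)$, with
\[
\mu=\max_{i\in N}\bigl(h(B)-h(B\cup\{i\})\bigr).
\]
The sets $\cl(B\cup\{i\})$ are among these members by Lemma~\ref{closure}. Since $\LL$ is tight, we obtain $h(B)\le m\mu$. Hence adding a suitable element to $B$ multiplies $h(B)$ by at most $1-1/m$.

Start with a set that minimizes $h$ among the sets of size at most $a$, and add at most $\lceil m\ln\Lambda\rceil$ elements in this way. We obtain a set $B$ of bounded size such that $\theta=h(B)$ satisfies
\begin{equation}\label{eq:scale}
h(A)\ge\Lambda\theta\qquad\text{whenever }|A|\le a.
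\end{equation}
If $\theta=0$, take $D=B$ and $\LL'=\{N\}$. From now on $\theta>0$.

Put $T=\cl(B)$. The \emph{cost} of a member $S\supseteq T$ is $\kappa(S)=\varphi(S)-\varphi(T)$. Costs are nonnegative and submodular. Thus a union or an intersection of two such members costs at most the sum of their costs. Note that $\kappa(N)=\theta$.

For $\mu\ge\theta$, call a member \emph{$\mu$-cheap} if it contains $T$ and has cost at most $\mu$. Write $i'\preceq_\mu i$ if every $\mu$-cheap member containing $i$ also contains $i'$. Let $[i]_\mu$ and $\dn_\mu$ refer to the classes and down-sets of this preorder. Every $\mu$-cheap member is a down-set. Conversely, $\dn_\mu\{i\}$ is an intersection of $\mu$-cheap members, so every down-set containing $T$ belongs to $\LL$. As $\mu$ grows, classes split, and incomparable elements remain incomparable.

\medskip\noindent
\emph{(ii) Selecting incomparable classes.}
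In this part, classes and order refer to $\preceq_\theta$. A \emph{$j$-tuple} is a set of $k_j$ pairwise incomparable classes $C_1,\dots,C_{k_j}$ outside $T$ with $Q_j[C_1,\dots,C_{k_j}]\ne0$. A class $C$ \emph{hits} this tuple if $C_v\preceq_\theta C$ for some $v$. We claim that one of the following holds.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] For some $j$, all $j$-tuples can be hit by $O(\log n)$ classes, and by $O(1)$ classes if $K=1$.
\item[(b)] We can choose $Lt$ $j$-tuples for every $j$ so that all classes occurring in them are distinct and pairwise incomparable.
\end{itemize}

First let $K=1$, so that tuples are single classes. Call $j$ \emph{open} while fewer than $Lt$ classes have been selected for it. A \emph{candidate} is a class that is a $j$-tuple for an open $j$ and is not hit by a selected class. If some open $j$ has no unhit $j$-tuple, then (a) holds with at most $a$ classes. Otherwise select a maximal candidate, for one of the open indices to which it belongs. It is neither equal to nor below an earlier selection, since it is unhit. It is not above one either, since the set of candidates only shrinks. When no open index remains, (b) holds.

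For general $K$, put $\epsilon=1/(Ka^2)$. As long as every $j$ has an unhit tuple and some class hits at least an $\epsilon$ fraction of the unhit $j$-tuples for some $j$, select that class. There are at most $n^K$ tuples of each kind, so this process stops after $O(\log n)$ selections. If some $j$ then has no unhit tuple, (a) holds. Otherwise draw $Lt$ unhit $j$-tuples for every $j$, uniformly and independently. For an ordered pair of draws, the probability that a class of the first hits the second is less than $K\epsilon$. There are fewer than $a^2$ such pairs. With positive probability none of these events occurs, which gives (b).

Suppose that (a) holds. Let $D$ consist of $B$ and one element from each hitting class. Let $\LL'$ be the family of down-sets containing $T\cup D$. For $D'\supseteq D$, the set $\cl(D')$ contains $T$ and has value at most $\varphi(N)$. It is therefore $\theta$-cheap and belongs to $\LL'$.

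On $\LL'$, the indicator variables of the elements of one class are equal. They equal $1$ on $T$ and on $\dn_\theta D$. The product of the variables of two comparable classes equals the variable of the higher class. After these substitutions, a monomial of degree $k_j$ with nonzero coefficient in $Q_j$ would be an unhit $j$-tuple. There is none, so the proposition holds.

It remains to show that (b) is impossible. We assume (b) and construct an admissible member of value less than $\varphi(N)$.

\medskip\noindent
\emph{(iii) Choosing representatives for all scales.}
Consider one of the chosen $j$-tuples. When its classes are split into smaller classes, additivity lets us choose one part of each so that $Q_j[\cdots]$ remains nonzero. Only finitely many partitions occur as $\mu$ grows. Making this choice at each refinement, we obtain elements $i_1,\dots,i_{k_j}$, one from each class of the tuple, with
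\begin{equation}\label{eq:thread}
Q_j\bigl[\,[i_1]_\mu,\dots,[i_{k_j}]_\mu\,\bigr]\ne0\qquad\text{for every }\mu\ge\theta.
\end{equation}
Let $A$ be the set of the representatives of all chosen tuples. Then $|A|\le a$, and the elements of $A$ are pairwise incomparable in every $\preceq_\mu$. Partition $A$ into $A_1,\dots,A_L$, each containing the representatives of $t$ $j$-tuples for every $j$.

\medskip\noindent
\emph{(iv) Building a sunflower.}
For distinct $i,i'\in A$, choose a $\theta$-cheap member $M_{i,i'}$ that contains $i$ but not $i'$. For $l\in[L]$, define
\[
V'_l=\bigcup_{i\in A_l}\ \bigcap_{i'\in A\setminus A_l}M_{i,i'},
\qquad Z=\bigcup_{l<l'}(V'_l\cap V'_{l'}),
\qquad V_l=V'_l\cup Z.
\]
These members contain $T$ and satisfy
\[
Z\cap A=\emptyset,\qquad V_l\cap A=A_l,\qquad V_l\cap V_{l'}=Z\quad(l\ne l').
\]
Each $V'_l$ costs at most $a^2\theta$. Hence $Z$ and all the $V_l$ cost at most $\gamma=L^2a^2\theta$.

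\medskip\noindent
\emph{(v) Discarding all petals but one.}
Let $F=\cl(A)$, which need not contain $T$. Put $X_l=(F\cap V_l)\cup Z$ and $\mu_l=\kappa(X_l)$, and renumber so that $\mu_1$ is the least of the $\mu_l$. Let $F_l=F\cup V_1\cup\dots\cup V_l$. For $l\ge2$ we have $F_{l-1}\cap V_l=X_l$, so submodularity gives
\[
\mu_l+\kappa(F_l)\le\kappa(F_{l-1})+\gamma.
\]
Summing over $l=2,\dots,L$ and using $\kappa(F_L)\ge0$, we get $\kappa(F_1)\ge(L-1)(\mu_1-\gamma)$. For $E=F\cap V_1$, submodularity and \eqref{eq:scale} now yield
\begin{equation}\label{eq:gain}
\varphi(E)\le\varphi(F)+\kappa(V_1)-\kappa(F_1)
\le\varphi(N)-\Lambda\theta+L\gamma-(L-1)\mu_1.
\end{equation}

\medskip\noindent
\emph{(vi) Correcting the congruence.}
Put $\mu=\max\{\mu_1,\gamma\}\ge\theta$. Both $Z$ and $X_1$ are $\mu$-cheap, so they are down-sets of $\preceq_\mu$. Consequently the down-set $Z\cup\dn_\mu A_1$ lies in $X_1$, and for $i\in A_1$ we have
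\[
[i]_\mu\subseteq X_1\setminus Z\subseteq F.
\]
These classes are pairwise incomparable, so they are maximal in $Z\cup\dn_\mu A_1$. Deleting any collection of them leaves a down-set containing $Z$, whose intersection with $F$ belongs to $\LL$. By \eqref{eq:thread}, these intersections form a family of unions to which $(*)$ applies. Thus $F\cap Y$ is admissible for some down-set $Y$ with $Z\subseteq Y\subseteq X_1$. By Lemma~\ref{few}, we may assume that $Y=Z\cup\dn_\mu I$ with $|I|\le m$.

Let $S_0=F\cap Y$. This set is admissible and is contained in $F\cap X_1=E$. Its value may be large, so one more step is needed. Let $S_1$ minimize $\varphi$ among the members between $S_0$ and $E$, and take any $e\in S_1\setminus S_0$. Since $e\in F$, we have $e\notin Y$. Hence every $i\in I$ lies in a $\mu$-cheap member that avoids $e$. The union $W$ of these members and $Z$ contains $Y$, avoids $e$, and costs at most $(m+1)\mu$. The member $S_1\cap W$ lies between $S_0$ and $S_1$, avoids $e$, and satisfies
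\[
\varphi(S_1\cap W)\le\varphi(S_1)+\kappa(W)-\kappa(S_1\cup W)\le\varphi(S_1)+(m+1)\mu.
\]
Lemma~\ref{repair}(2), applied to the members between $S_0$ and $S_1$, gives an admissible member $S$ with
\[
\varphi(S)\le\varphi(S_1)+m(m+1)\mu\le\varphi(E)+(L-1)(\mu_1+\gamma).
\]
When we substitute \eqref{eq:gain}, the terms in $\mu_1$ cancel:
\[
\varphi(S)\le\varphi(N)-\Lambda\theta+(2L-1)\gamma=\varphi(N)-\gamma<\varphi(N).
\]
This contradicts tightness. Hence (b) cannot hold, and the proposition is proved.
\end{proof}

This finishes the proofs of Theorems~\ref{main} and~\ref{sfm}. One question remains open. If $q$ has two distinct prime factors and the phases are not linear, we have shown only a quasi-polynomial bound for log-supermodular constraint sets. The logarithm in the exponent arises solely in part (ii) above, and we do not know whether it can be removed.

\end{document}
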